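# Ambiguous path-complete graphs can need exponentially fewer quadratic Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs describe how several quadratic functions can jointly certify stability of a switched linear system. The standard choices contain a path-complete subgraph that is unambiguous in the sense of automata theory, and refinement through composition lifts preserves this property. We show that this restriction can have an exponential cost. For pairs of invertible matrices of exponentially large dimension, a graph with $N$ nodes can certify stability with a fixed margin, while every unambiguous graph, and every max- or min-of-quadratics Lyapunov function, needs $2^{\Omega(N)}$ quadratic functions. With an inverse polynomial margin, the gap is $n$ against $2^{n^{\Omega(1)}}$ in dimension $n$, for infinitely many $n$. We also determine the worst-case cost of refinement: for large $N$ and small $\varepsilon$, $\Theta(N/\varepsilon)$ composition lifts of a fixed graph are necessary and sufficient to come within a factor $1+\varepsilon$ of every $N$-node graph, in all dimensions.

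## I. Introduction

The switched linear system
$$x(k+1)=A_{\sigma(k)}x(k),\qquad \sigma(k)\in\Sigma,$$
given by a finite family $\mathcal A=(A_i)_{i\in\Sigma}$ of real $n\times n$ matrices, is asymptotically stable under arbitrary switching exactly when its joint spectral radius $\rho(\mathcal A)$ is below $1$. A stable system need not have a common quadratic Lyapunov function, so one searches for several quadratic functions tied together by inequalities. Ahmadi, Jungers, Parrilo and Roozbehani [1] encode such inequalities by a graph.

**Definition I.1 (Path-completeness).** *A labeled digraph $\mathcal G=(S,E)$, with $E\subseteq S\times S\times\Sigma$, is path-complete, written $\mathcal G\in\mathrm{pc}(\Sigma)$, if every finite word labels a path. We set $|\mathcal G|:=|S|$.*

For a word $w=i_1\cdots i_k$, let $A_w:=A_{i_k}\cdots A_{i_1}$. A *Euclidean norm* is the square root of a positive definite quadratic form, and $|\cdot|$ is the standard one.

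**Definition I.2 (Quadratic certificates).** *For $r>0$, an $r$-certificate for $\mathcal A$ on $\mathcal G$ is a family of Euclidean norms $(\|\cdot\|_s)_{s\in S}$ such that*
$$\|A_ix\|_b\le r\|x\|_a\qquad\forall (a,b,i)\in E,\ \forall x\in\mathbb R^n .$$
*The infimum of the $r$ that admit a certificate is denoted by $\rho_{\mathcal G}(\mathcal A)$.*

For path-complete graphs, $\rho(\mathcal A)\le\rho_{\mathcal G}(\mathcal A)$ [1, Thm. 2.4]. The one-node graph $\mathcal G_0$ corresponds to a common quadratic function.

Although Definition I.1 is very permissive, the usual graphs are special. They are *complete* (each node has an outgoing edge with each label) or *co-complete* (the same for incoming edges), like the De Bruijn graphs behind path-dependent Lyapunov functions [1], [6]. When a graph is too conservative, Jongeneel and Jungers [2] propose to iterate the composition lift, and Ninite and Jungers [5] split selected nodes. The preorders studied in [2]–[4] compare two given graphs. We ask a quantitative question that they leave open: "*Can a general path-complete graph achieve something that the usual graphs and their refinements cannot achieve at a comparable size?*"

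The answer depends on the following property.

**Definition I.3 (Unambiguous graphs).** *A graph is unambiguous if, for all nodes $a,b$ and every word $w$, at most one path from $a$ to $b$ is labeled $w$. We write $\mathcal G\in\mathrm{upc}(\Sigma)$ if $\mathcal G$ has an unambiguous path-complete subgraph.*

The class $\mathrm{upc}(\Sigma)$ contains all complete and co-complete graphs and is closed under both refinements above. We prove the following, all for quadratic certificates.

1. For every large $N$, there is a pair of invertible matrices, of dimension $2^{O(N)}$, that is certified with a fixed margin on $N$ nodes but needs $2^{\Omega(N)}$ nodes within $\mathrm{upc}(\Sigma)$. The order of the exponent is optimal (Theorem IV.4).
2. After $T\ge N$ composition lifts of a fixed graph, the worst-case ratio to an $N$-node graph, over all dimensions, is $2^{\Theta(N/T)}$ for large $N$ (Theorem IV.5).
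3. For infinitely many $n$, there is a pair of invertible $n\times n$ matrices that is certified with margin $n^{-2}$ on $n$ nodes but needs $2^{n^{1/20}}$ nodes within $\mathrm{upc}(\Sigma)$ (Theorem IV.8).

The lower bounds in 1 and 3 allow the competing graph to be tailored to the matrices.

The closest earlier results are the following. De Bruijn graphs with $|\Sigma|^T$ nodes approximate $\rho(\mathcal A)$ within the dimension-dependent factor $n^{1/(2T+2)}$ [1, Thm. 6.1]. Ahmadi and Jungers [7] show that stable systems of fixed dimension can require arbitrarily many quadratic pieces, but they do not separate classes of graphs. Philippe *et al.* [3, Thm. III.8] convert any certificate into a common Lyapunov function of min-max form through the subset construction. We show that this form can require exponentially many terms. Finally, ambiguous automata are known to describe some languages exponentially more succinctly than unambiguous ones [8]. That result does not apply here, as all path-complete graphs on $\Sigma$ read the same language. Our lower bounds adapt tools from monotone complexity, which we credit where they are used.

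## II. Unambiguous graphs

**Example II.1 (Familiar graphs).** In a complete graph, keep one outgoing edge per node and label. The result is path-complete, and a path is determined by its first node and its label. Thus complete graphs belong to $\mathrm{upc}(\Sigma)$, and by reversing edges so do co-complete graphs. The graph that imposes one function on all products of length $K$, used in the converse lemma of [2], is unambiguous as well. There, the first node of a path determines when it visits the central node, and the label and last node determine the rest. $\circ$

On an unambiguous graph, the paths that read a given word carry a natural probability distribution. This is a version of a classical fact from the theory of codes [9].

**Lemma II.2 (Path weights).** *Let $\mathcal G\in\mathrm{pc}(\Sigma)$ be unambiguous, and let $P_w(a,b)\in\{0,1\}$ count the paths from $a$ to $b$ labeled $w$. There are a row vector $\mu\ge0$ and a column vector $\nu\ge0$ such that $\mu P_w\nu=1$ for every word $w$.*

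*Proof.* Let $\bar P$ be the average of the $P_i$, $i\in\Sigma$. Since $P_{ww'}=P_wP_{w'}$, the power $\bar P^k$ is the average of the $P_w$ with $|w|=k$. Its entries lie in $[0,1]$ and sum to at least $1$. Hence $\bar P$ has spectral radius $1$, and $\bar P\nu=\nu$ for some nonzero $\nu\ge0$.

The matrices $P_w$, including the identity, have finitely many distinct rows. Choose such a row $\mu$ that maximizes $\mu\nu$, and scale $\nu$ so that $\mu\nu=1$. Each $\mu P_w$ is again such a row, so $\mu P_w\nu\le1$. The average over $|w|=k$ is $\mu\bar P^k\nu=1$, which forces equality. ∎

We say that $\mathcal A$ has *overshoot $D$ at rate $r$* if some Euclidean norm satisfies $\|A_w\|\le Dr^{|w|}$ for all words $w$.

**Lemma II.3 (Dimension-free overshoot).** *The family $\mathcal A$ has overshoot $D$ at rate $r$ in each of the following cases.*

1. *$D=\sqrt{pq}$, if a function $V=\min_{j\le p}\max_{k\le q}\|\cdot\|_{jk}$, built from Euclidean norms, satisfies $V(A_ix)\le rV(x)$ for all $i$ and $x$.*
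2. *$D=2^{|\mathcal G|}$, if there is an $r$-certificate on $\mathcal G\in\mathrm{pc}(\Sigma)$.*
3. *$D=|\mathcal G|$, if there is an $r$-certificate on $\mathcal G\in\mathrm{upc}(\Sigma)$.*

*Proof.* Rescale so that $r=1$, and recall that a quotient of a Euclidean norm is Euclidean.

(1) Define
$$\|x\|^2:=\min\Big\{\sum_{j,k}\|x_j\|_{jk}^2\ :\ x_1+\dots+x_p=x\Big\}.$$
Then $\|x\|\le\sqrt q\,V(x)$. For a minimizing decomposition of $x$,
$$\|A_wx\|\le\sqrt q\sum_jV(A_wx_j)\le\sqrt q\sum_jV(x_j)\le\sqrt{pq}\,\|x\|.$$

(2) We use the construction of [3, Thm. III.8]. Let $S_w\neq\emptyset$ be the set of last nodes of the paths labeled $w$. Then $\max_{b\in S_{wi}}\|A_ix\|_b\le\max_{a\in S_w}\|x\|_a$. So (1) applies to $V=\min_w\max_{s\in S_w}\|\cdot\|_s$, with $p\le2^{|\mathcal G|}$ and $q=|\mathcal G|$.

(3) We may assume that $\mathcal G$ is unambiguous. Let $Z\subseteq(\mathbb R^n)^S$ be spanned by the tuples $((\mu P_{w'})_s\,x)_{s\in S}$, over all words $w'$ and vectors $x$. By Lemma II.2, the map $\pi z:=\sum_s\nu_sz_s$ sends this tuple to $x$. Define
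$$\|x\|^2:=\min\Big\{\sum_s\|z_s\|_s^2\ :\ z\in Z,\ \pi z=x\Big\}.$$
Given $w$ and $z\in Z$, put $z'_b:=\sum_aP_w(a,b)A_wz_a$. Checking on the spanning tuples gives $z'\in Z$ and $\pi z'=A_w\pi z$. If $z$ is minimizing for $x$, then
$$\|z'_b\|_b\le\sum_a\|z_a\|_a\le|\mathcal G|^{1/2}\|x\|$$
for each $b$. Thus $\|A_wx\|\le|\mathcal G|\,\|x\|$. ∎

The exponential in case 2 might look like an artifact of the subset construction. In Section IV we show that it is necessary.

## III. The composition lift

We use the formulation of [2]; see also [4].

**Definition III.1 (Composition lifts).** *For $T\ge1$, the forward lift $\mathcal G^{\circ T}$ has node set $S\times\Sigma^T$ and edges*
$$\big((a,j_1,\dots,j_T),\,(b,i,j_1,\dots,j_{T-1}),\,j_T\big),\qquad(a,b,i)\in E.$$
*We set $\mathcal G^{\circ0}:=\mathcal G$. The backward lift is obtained by reversing all edges, lifting forward, and reversing again.*

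**Lemma III.2 (Refinement preserves unambiguity).** *The class $\mathrm{upc}(\Sigma)$ is closed under forward and backward composition lifts.*

*Proof.* A path of $\mathcal G^{\circ T}$ labeled $w$, from $(a,j_1,\dots,j_T)$ to $(b,j'_1,\dots,j'_T)$, is the same thing as a path of $\mathcal G$ from $a$ to $b$ whose label $w'$ satisfies
$$j_T\cdots j_1\,w'=w\,j'_T\cdots j'_1. \tag{1}$$
So the lift preserves path-completeness and unambiguity. Reversal does too, and both operations preserve inclusion of graphs. ∎

The class is also closed under the $T$-sum lift of [2], [4], which contains a copy of the original graph. The same holds for the node splitting of [5], where a lifted path is determined by its projection and its last node.

The next lemma uses the telescoping argument behind [1, Thm. 6.1].

**Lemma III.3 (Lifts absorb overshoot).** *If $\mathcal A$ has overshoot $D$ at rate $r$, then $\rho_{\mathcal G^{\circ T}}(\mathcal A)\le rD^{1/(T+1)}$ for every $\mathcal G\in\mathrm{pc}(\Sigma)$ and $T\ge0$.*

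*Proof.* Let $B_i:=A_i/(rD^{1/(T+1)})$, so that $\|B_w\|\le1$ when $|w|=T+1$. Give the node $(s,j_1,\dots,j_T)$ the form
$$\|x\|^2+\sum_{k=1}^T\|B_{j_k}\cdots B_{j_T}x\|^2 .$$
Along an edge of Definition III.1, its value changes by $\|B_iB_{j_1}\cdots B_{j_T}x\|^2-\|x\|^2\le0$. ∎

## IV. Main results

We begin with two tools that turn our examples into pairs of invertible matrices.

**Lemma IV.1 (Two letters).** *Let $A_0,\dots,A_{m-1}$ have a $1$-certificate on a path-complete graph $\mathcal H$. On $(\mathbb R^n)^m$ define $\mathcal B=(B_{\mathtt 1},B_{\mathtt 2})$ by*
$$B_{\mathtt 1}x:=(0,x_0,\dots,x_{m-2}),\qquad B_{\mathtt 2}x:=\Big(\sum_iA_ix_i,0,\dots,0\Big).$$
*The codeword $\mathtt 1^i\mathtt 2$ preserves the first block and acts on it as $A_i$. Moreover, $\rho_{\mathcal H'}(\mathcal B)\le1$ for some path-complete $\mathcal H'$ with $(m+1)|\mathcal H|$ nodes.*

*Proof.* The first claim is immediate. Give $\mathcal H'$ the nodes $(s,j)$, $0\le j\le m$. The letter $\mathtt 1$ leads from $(s,j)$ to $(s,\min\{j+1,m\})$. The letter $\mathtt 2$ leads from $(s,m)$ to $(s,0)$, and from $(a,j)$ to $(b,0)$ whenever $(a,b,j)$ is an edge of $\mathcal H$. Cutting a word after each $\mathtt 2$ shows that $\mathcal H'$ is path-complete. Set
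$$\|x\|_{(s,j)}^2:=\|x_j\|_s^2+R\sum_{l\ne j}|x_l|^2,$$
without the first term when $j=m$. The inequalities for $\mathtt 1$ hold with $r=1$. Those for $\mathtt 2$ hold with $r=1+O(R^{-1/2})$ by the triangle inequality. Let $R\to\infty$. ∎

**Lemma IV.2 (Continuity).** *For a fixed graph and dimension, $\rho_{\mathcal G}(\mathcal A)$ is continuous in $\mathcal A$.*

*Proof.* For $r'>r$, an $r$-certificate is an $r'$-certificate for all nearby families. This gives upper semicontinuity.

Conversely, let $\mathcal A^{(k)}\to\mathcal A$, where every $\mathcal A^{(k)}$ has an $r$-certificate. View each family as a module over the path algebra of $\mathcal G$, with a copy of $\mathbb R^n$ at each node and a linear map on each edge. In orthonormal bases for the certificates, all edge maps have norm at most $r$. A subsequence therefore converges to a module $\mathcal A'$ with this property.

Traces along closed paths do not depend on the bases, so $\mathcal A'$ and $\mathcal A$ have the same character. In characteristic zero, finite-dimensional modules with the same character have the same composition factors [10, §7]. These factors inherit $r$-certificates from $\mathcal A'$ through subspace and quotient norms. In bases adapted to a composition series, the edge maps of $\mathcal A$ are block triangular, and rescaling the layers makes their off-diagonal blocks arbitrarily small. Hence $\rho_{\mathcal G}(\mathcal A)\le r$. ∎

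As in [2], call a path-complete graph *non-redundant* if it is strongly connected and no edge can be removed without losing path-completeness. Every minimal path-complete subgraph of a graph $\mathcal H$ is non-redundant. Indeed, if each of its strongly connected components missed a word $w_i$, then $(w_1w_2\cdots)^{|\mathcal H|}$ would label no path.

### A. An exponential gap at a fixed margin

We need a matrix that has a large Hilbert-space factorization norm, yet is covered by few submatrices on which this norm is much smaller. With rank in place of the norm, this is Razborov's rank measure [11], for which exponential bounds were obtained in [12], [13]. Step 2 below adapts their "algebraic gap" idea. It combines a pattern-matrix estimate in the manner of Sherstov [14] with the cancellation behind degree lower bounds for Tseitin formulas [15]. We make the matrix symmetric enough that a fixed number of modes reaches all its rows and columns in linear time.

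**Lemma IV.3 (Small certificates with large overshoot).** *There are constants $m,C$ and an increasing sequence of integers $v$, with consecutive ratios at most $C$, with the following property. For each $v$ there are matrices $A_0=I,A_1,\dots,A_{m-1}$ of dimension at most $C^v$ such that:*

1. *they have a $1$-certificate on a path-complete graph with at most $Cv$ nodes;*
2. *in every Euclidean norm, $\|A_w\|\ge4^v$ for some word $w$ of length at most $7v$.*

*Proof.* *Step 1: expanders.* Let $\Lambda$ be the kernel of reduction modulo $3$ in $\mathsf{SL}(3,\mathbb Z)$, and fix generators $g_1,\dots,g_d\neq I$ of $\Lambda$. Let $K$ be the image of $\Lambda$ modulo $3^k$, and put $v:=|K|$. The kernel of the map between consecutive images is a nontrivial subgroup of the additive group $\mathbb F_3^{3\times3}$. So $v$ is odd, and consecutive ratios lie in $[3,3^9]$. Take $k$ large enough that no generator is trivial in $K$.

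Consider the multigraph on $K$ with set of *links* $\mathcal L:=K\times[d]$, where $(u,j)$ joins $u$ to $ug_j$. For $Z\subseteq K$, let $\partial Z$ be the set of links with exactly one end in $Z$, and write $\partial u:=\partial\{u\}$. Finite-index subgroups of $\mathsf{SL}(3,\mathbb Z)$ have Kazhdan's property (T). By Margulis' theorem [16, Ch. 3], there is thus an $h>0$, independent of $k$, such that
$$|\partial Z|\ge h|Z|\quad\text{whenever }|Z|\le v/2 .$$
Fix an integer $\ell$ with $\ell^{h/6}\ge16$. Put $\lambda:=\ell^{|\mathcal L|/2}$ and $\mathcal Z:=\{Z\subseteq K:|Z|=(v-1)/2\}$. As $(v-1)/2\ge v/3$,
$$\ell^{|\mathcal L\setminus\partial Z|/2}\le16^{-v}\lambda\qquad\forall Z\in\mathcal Z. \tag{2}$$

*Step 2: a matrix.* Let $X$ be the set of tuples $x=(x_e)_{e\in\mathcal L}$ of signed standard basis vectors of $\mathbb R^\ell$. Let $Y$ be the set of tuples $y=(y_e)_{e\in\mathcal L}$ with $y_e\in\{\pm1\}^\ell$. Write $z_e:=\langle x_e,y_e\rangle\in\{\pm1\}$ and $z^F:=\prod_{e\in F}z_e$. Define
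$$M(x,y):=\sum_{|Z|<v/2}(-1)^{|Z|}z^{\mathcal L\setminus\partial Z},\qquad M_u(x,y):=\sum_{Z\in\mathcal Z,\ u\notin Z}(-1)^{|Z|}z^{\mathcal L\setminus\partial Z}.$$
We claim the following.

- (a) For every $(x,y)$, some $u\in K$ has $z^{\partial u}=1$.
- (b) If $z^{\partial u}=1$, then $M(x,y)=M_u(x,y)$.
- (c) If $M(x,y)=\langle p_x,q_y\rangle$ for vectors in a Euclidean space, then $\max_x|p_x|\,\max_y|q_y|\ge\lambda$.

For (a), each link has two ends, so $\prod_uz^{\partial u}=1$. Since $v$ is odd, the factors cannot all be $-1$.

For (b), if $u\notin Z$, then $\partial(Z\cup\{u\})$ is the symmetric difference of $\partial Z$ and $\partial u$. So the terms of $Z$ and $Z\cup\{u\}$ cancel, and only the terms of $M_u$ remain.

For (c), let $x,y$ be independent and uniform. The $z_e$ are then independent uniform signs. Among the sets with $|Z|<v/2$, only $Z=\emptyset$ has empty boundary, so $\mathbb E[Mz^{\mathcal L}]=1$. With $\hat x:=\bigotimes_ex_e$ and $\hat y:=\bigotimes_ey_e$, this reads
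$$1=\big\langle\mathbb E[p_x\otimes\hat x],\ \mathbb E[q_y\otimes\hat y]\big\rangle .$$
The coordinates of $\lambda\hat x$ are orthonormal in $L^2(X)$, and those of $\hat y$ are orthonormal in $L^2(Y)$. By Bessel's inequality, the two vectors have norms at most $\lambda^{-1}\max|p_x|$ and $\max|q_y|$. This proves (c).

*Step 3: the graph and the system.* Let $\Gamma_{\rm b}$ be the group that applies a signed permutation matrix on each link, independently. Let $\Gamma$ be generated by $\Gamma_{\rm b}$ and the translations $\tau_g:(u,j)\mapsto(gu,j)$ of the links. Then $\Gamma$ acts on $X$ and $Y$, and $M(\gamma x,\gamma y)=M(x,y)$.

The alphabet consists of a symbol $\star$, the $2d$ translations by $g_j^{\pm1}$, and the elements of $\Gamma_{\rm b}$ supported on the $d$ links $(1,j)$. Its size $m$ does not depend on $v$. The identity is the letter $0$.

A node is a pair $a=(u,\alpha)$, where $u\in K$ and $\alpha$ assigns a signed basis vector to each link of $\partial u$. There are $(2\ell)^{2d}v$ nodes. Let $X_a:=\{x:x|_{\partial u}=\alpha\}$. The group $\Gamma$ permutes the nodes, with $X_{\gamma a}=\gamma X_a$. Fix $x^0\in X$ and $y^0\in Y$, and put
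$$U(x):=\{a:x\in X_a\},\qquad W:=\Big\{(u,\alpha):\prod_{e\in\partial u}\langle\alpha_e,y^0_e\rangle=1\Big\}.$$
The edges are $(a,\gamma a,\gamma)$ for the group letters $\gamma$, and $(a,b,\star)$ for all $a\in W$ and $b\in U(x^0)$.

Suppose that the last nodes of the paths labeled $w$ include some $U(x)$, as they do for the empty word. Then those for $w\gamma$ include $U(\gamma x)$. Those for $w\star$ include $U(x^0)$, since $U(x)\cap W\ne\emptyset$ by (a). By induction, the graph is path-complete.

The state space is $\mathbb R^X$, with standard basis $(\delta_x)$ and dimension $(2\ell)^{dv}$. With $\kappa:=8^{-v}\lambda$, the matrices are
$$A_\gamma\delta_x:=\delta_{\gamma x},\qquad A_\star\delta_x:=\frac{M(x,y^0)}{2\kappa}\,\delta_{x^0}.$$

*Step 4: the certificate.* For $Z\in\mathcal Z$, define a linear map by $\Phi_Z\delta_x:=\bigotimes_{e\notin\partial Z}x_e$. Let $Q(\xi)$ be the average of $|\Phi_Z\xi|^2$ over $\mathcal Z$. Elements of $\Gamma_{\rm b}$ preserve each term and translations permute the terms, so $Q$ is $\Gamma$-invariant. For large $R$, set
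$$\|\xi\|_a^2:=Q(\xi)+|\xi|^2+R\sum_{x\notin X_a}\xi_x^2 .$$
Then $\|A_\gamma\xi\|_{\gamma a}=\|\xi\|_a$. Now let $a=(u,\alpha)\in W$. By (b),
$$\sum_x\xi_xM(x,y^0)=\sum_{Z\in\mathcal Z,\,u\notin Z}(-1)^{|Z|}\Big\langle\Phi_Z\xi,\bigotimes_{e\notin\partial Z}y^0_e\Big\rangle+\sum_{x\notin X_a}\xi_x\,(M-M_u)(x,y^0).$$
By (2) and $|\mathcal Z|\le2^v$, the first sum has modulus at most $\kappa\,Q(\xi)^{1/2}$. For $R$ large enough, the second has modulus at most $\kappa(R\sum_{x\notin X_a}\xi_x^2)^{1/2}$. The total is at most $\sqrt2\,\kappa\|\xi\|_a$. For $b\in U(x^0)$ we have $\|\delta_{x^0}\|_b=\sqrt2$, and hence $\|A_\star\xi\|_b\le\|\xi\|_a$. This proves statement 1.

*Step 5: large products.* Traverse a spanning tree of the multigraph by a closed walk $1=u_0,u_1,\dots,u_{2v-2}=1$. Every element of $\Gamma_{\rm b}$ can be written as $\prod_t\tau_{u_t}\gamma_t\tau_{u_t}^{-1}$, where $\gamma_t$ is supported on the links $(1,j)$ and is trivial except at first visits. Each $\tau_{u_t}^{-1}\tau_{u_{t+1}}$ is a letter, so the element is a product of at most $3v$ letters.

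The group $\Gamma_{\rm b}$ is transitive on $X$ and on $Y$. Given $x,y$, choose $\gamma,\gamma'\in\Gamma_{\rm b}$ with $\gamma y=y^0$ and $\gamma'x^0=x$. Then $A_{\gamma'}A_\star A_\gamma$ is a product of at most $7v$ of our matrices, and it equals
$$\xi\ \mapsto\ \frac1{2\kappa}\Big(\sum_{x'}\xi_{x'}M(x',y)\Big)\delta_x .$$
Fix any Euclidean norm, and let $q_y$ represent the functional in parentheses in its inner product. The map has norm $\|\delta_x\|\,\|q_y\|/(2\kappa)$. By (c), the maximum over $x,y$ is at least $\lambda/(2\kappa)=8^v/2\ge4^v$. ∎

**Theorem IV.4 (Exponential gap at a fixed margin).** *Let $\Sigma=\{\mathtt 1,\mathtt 2\}$. There is a constant $c>0$ such that, for every large $N$, there are a pair $\mathcal A$ of invertible rational matrices of dimension $2^{O(N)}$ and a non-redundant $\mathcal H\in\mathrm{pc}(\Sigma)$ with*
$$|\mathcal H|\le N,\qquad\rho_{\mathcal H}(\mathcal A)\le1-c,$$
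*for which the following hold.*

1. *Every $\mathcal G\in\mathrm{upc}(\Sigma)$ with $\rho_{\mathcal G}(\mathcal A)\le1$ has at least $2^{cN}$ nodes.*
2. *If $V=\min_{j\le p}\max_{k\le q}V_{jk}$, with positive definite quadratic forms $V_{jk}$, satisfies $V(A_ix)\le V(x)$ for all $i$ and $x$, then $pq\ge2^{cN}$.*

*Proof.* Take the largest $v$ of Lemma IV.3 with $(m+1)Cv\le N$, so that $v=\Omega(N)$. Lemma IV.1 gives a pair $\mathcal B$ and a graph $\mathcal H'$ with at most $N$ nodes such that $\rho_{\mathcal H'}(\mathcal B)\le1$. Let $\mathcal W$ be the set of binary encodings of the nonempty words of length at most $7v$. Its members have length at most $7mv$. By restriction to the first block,
$$\max_{w\in\mathcal W}\|B_w\|\ge4^v\quad\text{in every Euclidean norm.}$$

Let $\theta:=2^{-1/(14m)}$. The pair $\mathcal A:=\theta\mathcal B$ satisfies
$$\rho_{\mathcal H'}(\mathcal A)<\sqrt\theta,\qquad\inf_{\|\cdot\|}\ \max_{w\in\mathcal W}\|A_w\|>2^v, \tag{3}$$
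where the infimum is over Euclidean norms. This infimum is $\rho_{\mathcal G_0}$ of the family $(A_w)_{w\in\mathcal W}$. By Lemma IV.2, we can replace $\mathcal A$ by a nearby invertible rational pair that still satisfies (3). Let $\mathcal H$ be a minimal path-complete subgraph of $\mathcal H'$.

In the situation of statement 1, Lemma II.3 and (3) give $|\mathcal G|\,r^{7mv}\ge2^v$ for all $r>1$, so $|\mathcal G|\ge2^v$. In the situation of statement 2, the same lemma applied to $\sqrt V$ gives $\sqrt{pq}\ge2^v$. ∎

The order of the exponent is optimal. By Lemmas II.3 and III.3, any pair with $\rho_{\mathcal H}(\mathcal A)\le1-c$ and $|\mathcal H|\le N$ is certified by $\mathcal G_0^{\circ T}$ for some $T=O(N)$, and this graph has $2^T$ nodes.

Statement 2 covers all max-of-quadratics ($p=1$) and min-of-quadratics ($q=1$) Lyapunov functions, including those found through bilinear matrix inequalities. Philippe *et al.* ask, after [3, Ex. III.10], whether that approach is in general less conservative than the path-complete one. For these two types of functions and a comparable number of pieces, it is not.

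### B. The cost of refining through the composition lift

To measure how far $T$ lifts of $\mathcal G$ can trail the best graph on $N$ nodes, define
$$\operatorname{lag}_{\mathcal G}(N,T):=\sup\ \log_2\frac{\rho_{\mathcal G^{\circ T}}(\mathcal A)}{\rho_{\mathcal H}(\mathcal A)} .$$
The supremum is over all $\mathcal H\in\mathrm{pc}(\Sigma)$ with $|\mathcal H|\le N$ and all families $\mathcal A$ of invertible matrices of any dimension.

**Theorem IV.5 (Rate of refinement).** *There are absolute constants $c,C'>0$ such that, for all $|\Sigma|\ge2$, $\mathcal G\in\mathrm{pc}(\Sigma)$, $N\ge C'|\mathcal G|$ and $T\ge0$,*
$$\frac{cN}{N+T}\ \le\ \operatorname{lag}_{\mathcal G}(N,T)\ \le\ \frac N{T+1}.$$

*Proof.* The upper bound follows from Lemmas II.3 and III.3.

For the lower bound, take $v$, $\mathcal B$, $\mathcal H'$ and $\mathcal W$ from the previous proof. For $C'$ large enough, $v\ge|\mathcal G|$. Treat any further letters of $\Sigma$ as copies of $\mathtt 2$, both in $\mathcal B$ and in $\mathcal H'$.

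Suppose that $\mathcal B$ has an $r$-certificate on $\mathcal G^{\circ T}$, with $r\ge1$. Build a graph on the alphabet $\mathcal W$ from the $|\mathcal G|$ nodes $(s,\mathtt 2,\dots,\mathtt 2)$, with an edge labeled $w$ wherever $\mathcal G^{\circ T}$ has a path labeled $\mathtt 2^Tw$. This graph is path-complete. Indeed, $\mathcal G^{\circ T}$ reads every word $\mathtt 2^Tw_1\cdots\mathtt 2^Tw_k\mathtt 2^T$, and by (1) only the selected nodes can start a path labeled $\mathtt 2^T$.

The new graph carries an $r^{T+7mv}$-certificate for the family $(B_{\mathtt 2^Tw})_{w\in\mathcal W}$. By Lemma II.3, some Euclidean norm bounds all these matrices by $2^{|\mathcal G|}r^{T+7mv}$. Since $A_0=I$, the letter $\mathtt 2$ acts as the identity on the first block. Lemma IV.3 therefore gives
$$2^{|\mathcal G|}r^{T+7mv}\ge4^v .$$
It follows that $\rho_{\mathcal G^{\circ T}}(\mathcal B)\ge2^{v/(T+7mv)}$, whereas $\rho_{\mathcal H'}(\mathcal B)\le1$. By Lemma IV.2, invertible families satisfy both bounds up to an arbitrarily small error. As $v=\Theta(N)$, the claim follows. ∎

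So, for small $\varepsilon$, exactly $\Theta(N/\varepsilon)$ lifts guarantee a ratio of $1+\varepsilon$. Against competitors in $\mathrm{upc}(\Sigma)$, the same two lemmas show that $O(\log N/\varepsilon)$ lifts suffice. Note also that $\mathcal H'$ does not depend on $T$. Hence, for every $\mathcal G$, there is one graph that none of the lifts $\mathcal G^{\circ T}$ dominates for the quadratic template.

### C. An exponential gap in polynomial dimension

For two matrices and margin $\varepsilon$, a De Bruijn graph with $n^{O(1/\varepsilon)}$ nodes always suffices [1, Thm. 6.1]. The large dimension in Theorem IV.4 is therefore unavoidable. We now let the margin shrink, and obtain a gap in the total size of the linear matrix inequalities.

The idea is that a certificate on an unambiguous graph yields a communication protocol for a matching problem. We then use the reduction of Raz and Wigderson [17] from set disjointness, together with the following result.

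**Lemma IV.6 (Razborov [18]).** *There is a $\delta>0$ such that the following holds for all large $t\equiv3\pmod 4$. For $i\in\{0,1\}$, let $\mathcal D_i$ be the uniform distribution on pairs $x,y\subseteq[t]$ with $|x|=|y|=(t+1)/4$ and $|x\cap y|=i$. Then every product set $R=R_1\times R_2$ satisfies*
$$\mathcal D_1(R)\ge\delta\,\mathcal D_0(R)-2^{-\delta t}.$$

By averaging over level sets, the inequality extends to expectations of products $F(x)G(y)$ of $[0,1]$-valued functions.

Let $S$ be the set of unordered pairs from a ground set of size $3t+2$. A *matching* $U\subseteq S$ consists of $t+1$ disjoint pairs. A *clique* $W\subseteq S$ consists of all pairs that avoid a given set of $t$ points. Every matching meets every clique. Put
$$\omega:=\sqrt{|W|-\tfrac12}\ \ge2,\qquad\eta:=\frac1{24|W|}.$$
For each clique, fix a list of sign vectors $\sigma\in\{\pm1\}^W$ with mean $0$ and second moment $I$. To do so, take the rows of $|W|$ nonconstant columns of the smallest Sylvester–Hadamard matrix of order greater than $|W|$. In $\mathbb R^{\{0,1\}\cup S}$, define the lists of *test vectors*
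$$\mathcal P(U):=\{e_0\}\cup\Big\{\frac{e_0\pm e_a}{\sqrt2}:a\in S\setminus U\Big\},\qquad\mathcal F(W):=\{e_0\}\cup\Big\{\frac{e_0+\omega^{-1}\sigma}{\sqrt2}\Big\}_\sigma .$$
The number of pairs $(p,f)\in\mathcal P(U)\times\mathcal F(W)$ is some $q=\Theta(t^4)$ that does not depend on $U,W$. Each pair satisfies $f^{\mathsf T}p\ge1/4$.

For a matrix $Q\succ0$, let $\operatorname{ans}(Q,W)$ be a pair $a\in W$ that maximizes $Q_{aa}$, with a fixed rule for ties.

**Lemma IV.7 (Decoding a quadratic form).** *Let $\beta:=\max_{p\in\mathcal P(U)}p^{\mathsf T}Qp\,\cdot\,\max_{f\in\mathcal F(W)}f^{\mathsf T}Q^{-1}f$. Then $\beta\ge1$. If $\operatorname{ans}(Q,W)\notin U$, then $\frac12\ln\beta\ge\eta$.*

*Proof.* Scale $Q$ so that the first maximum is $1$. Recall that $(Q^{-1})_{aa}\ge1/Q_{aa}$ for every index $a$. The tests $e_0$ give $1/\beta\le Q_{00}\le1$. For $a\in S\setminus U$, averaging the two tests $(e_0\pm e_a)/\sqrt2$ gives $Q_{aa}\le2-1/\beta\le\beta$.

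If $\operatorname{ans}(Q,W)\notin U$, it follows that $Q_{aa}\le\beta$ for all $a\in W$. Averaging over $\sigma$ gives $2\beta\ge1+|W|/(\omega^2\beta)$. Hence
$$\beta^3\ge2\beta^2-\beta\ge1+\frac1{2|W|},$$
and $\ln\beta\ge1/(12|W|)$. ∎

**Theorem IV.8 (Exponential gap in polynomial dimension).** *Let $\Sigma=\{\mathtt 1,\mathtt 2\}$. For infinitely many $n$, there are a pair $\mathcal A$ of invertible rational $n\times n$ matrices and a non-redundant $\mathcal H\in\mathrm{pc}(\Sigma)$ with*
$$|\mathcal H|\le n,\qquad\rho_{\mathcal H}(\mathcal A)\le1-n^{-2},$$
*such that every $\mathcal G\in\mathrm{upc}(\Sigma)$ with $\rho_{\mathcal G}(\mathcal A)\le1$ has at least $2^{n^{1/20}}$ nodes.*

*Proof.* Let $t\equiv3\pmod4$ be large. Fix an integer $d\ge1$ with $2^{-d}\le\delta/4$, and set
$$\varepsilon:=\frac1{6d},\qquad k:=\Big\lceil\frac{6qt}{\varepsilon\eta}\Big\rceil=\Theta(t^7).$$
We first work on a larger alphabet.

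*Step 1: the system and a small certificate.* The state $\xi=(\xi^1,\dots,\xi^k)$ consists of $k$ copies of $\mathbb R^{\{0,1\}\cup S}$. Fix a matching $U_0$ and a clique $W_0$. We list the letters together with their edges in a graph with node set $S$.

- *Transpositions.* A transposition $\tau$ of the ground set permutes the coordinates in $S$ of every copy. Its edges are $a\to\tau a$.
- *Flips.* One coordinate $a\in S$ of one copy changes sign. The edges are the loops at all nodes.
- *Local letters.* One copy is multiplied by $pe_0^{\mathsf T}$, with $p\in\mathcal P(U_0)$, or by $e_0(e_0+e_1)^{\mathsf T}/\sqrt2$. In all other copies, the coordinates in $U_0$ are set to zero. The edge set is $W_0\times U_0$.
- *The reading letter.* Each copy $\xi^j$ is replaced by $\xi_0^je_0+\omega^{-1}\big(\sum_{a\in W_0}\xi_a^j\big)e_1$. The edge set is $W_0\times U_0$.

There are $m=\Theta(t^9)$ letters, and the dimension is $\Theta(t^9)$. By induction, the last nodes of the paths with any given label include a matching. So the graph is path-complete.

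The norms $\|\xi\|_a^2:=\sum_j\big(|\xi^j|^2+(\xi_a^j)^2\big)$ form a $1$-certificate. This is clear for transpositions and flips. A local letter is a contraction for $|\cdot|$, and its output vanishes on $U_0$. For the reading letter and $a\in W_0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{b\in W_0}\xi_b^j\Big)^2\le\omega^2\Big(\sum_{b\in W_0}(\xi_b^j)^2+(\xi_a^j)^2\Big).$$

*Step 2: rounds.* All letters preserve each copy. Given $U$ and $p_1,\dots,p_k\in\mathcal P(U)$, fix a word $w$ that maps $e_0$ to $p_j$ in copy $j$, for all $j$. It consists of $k$ local letters, followed by transpositions that take $U_0$ to $U$.

Given $W$ and $f_1,\dots,f_k\in\mathcal F(W)$, fix a word $w'$ that acts as $e_0f_j^{\mathsf T}$ on copy $j$, for all $j$. It consists of flips, transpositions that take $W$ to $W_0$, the reading letter, and $k$ local letters.

We call $ww'$ a *round*. All rounds have length at most some $L=O(t^9)$. Put $r:=\exp(\varepsilon\eta/L)$.

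In Steps 3 and 4 we show that an unambiguous path-complete graph $\mathcal G$ with an $r$-certificate has $2^{\Omega(t)}$ nodes. We may assume that $\ln|\mathcal G|\le t$.

*Step 3: a node reveals a common pair.* Fix any distribution of $(U,W)$. Draw $J$ independent rounds. In each, draw $(U,W)$, and then draw all $p_j$ and $f_j$ independently and uniformly from their lists. Next, draw a path of $\mathcal G$ that reads the resulting word, giving a path from $a$ to $b$ the probability $\mu_a\nu_b$. By Lemma II.2, these probabilities sum to one.

Let $s_{i-1}$, $s_i'$ and $s_i$ be the nodes before round $i$, between its two parts, and after it. Let $\Theta_i$ consist of these three nodes and the pair $(U_i,W_i)$ of that round. Let $Q_{ij}$ be the matrix of the form at $s_i'$, restricted to copy $j$. Writing $e_0^j$ for $e_0$ in copy $j$, set
$$\Delta_{ij}:=L\ln r+\ln\|e_0^j\|_{s_{i-1}}-\ln\|e_0^j\|_{s_i}.$$
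Both $Q_{ij}$ and $\Delta_{ij}$ are determined by $\Theta_i$. Multiplying the certificate inequalities along the two parts of the round gives
$$(p_j^{\mathsf T}Q_{ij}p_j)^{1/2}\,(f_j^{\mathsf T}Q_{ij}^{-1}f_j)^{1/2}\le e^{\Delta_{ij}}. \tag{4}$$
The left side is at least $f_j^{\mathsf T}p_j$, so $\Delta_{ij}\ge-\ln4$.

Call $(i,j)$ *exposed* if, given $\Theta_i$, one of the $q$ choices of $(p_j,f_j)$ in round $i$ has conditional probability zero. In that case, the conditional entropy of this choice is at most $\ln(q-1)\le\ln q-1/q$. Given $(U_i,W_i)$, the $k$ choices are independent and uniform. So their conditional mutual informations with the three nodes sum to at most $3\ln|\mathcal G|$. Therefore
$$\frac1k\sum_j\Pr[(i,j)\text{ exposed}]\le\frac{3qt}k\le\frac{\varepsilon\eta}2 . \tag{5}$$

If $(i,j)$ is not exposed, then (4) holds for *all* test pairs, with the same $Q_{ij}$ and $\Delta_{ij}$, and Lemma IV.7 applies. Since $\eta+\ln4\le2$, in every case
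$$\eta\,\mathbf 1[\operatorname{ans}(Q_{ij},W_i)\notin U_i]\ \le\ \Delta_{ij}+2\cdot\mathbf 1[(i,j)\text{ exposed}].$$
The sum of the $\Delta_{ij}$ over $i$ telescopes, so their average is $\varepsilon\eta+O(1/J)$. Take expectations, average over $i$ and $j$, and use (5). For large $J$, we find indices $i,j$, fixed from now on, with
$$\Pr[\operatorname{ans}(Q_{ij},W_i)\notin U_i]\le3\varepsilon. \tag{6}$$

Condition on the words $w_-$ and $w_+$ formed by the earlier and the later rounds. Given also $(U_i,W_i)=(U,W)$, the probability that $s_i'=s$ is
$$\mathbb E\big[(\mu P_{w_-}P_w)_s\big]\cdot\mathbb E\big[(P_{w'}P_{w_+}\nu)_s\big], \tag{7}$$
with expectations over the test vectors. The first factor depends only on $U$, and the second only on $W$. By Lemma II.2, (7) is a probability distribution for *every* $(U,W)$, also outside the support of the chosen distribution.

*Step 4: disjointness.* Name the points of the ground set $o$, $o'$ and $a_h,b_h,c_h$ for $h\in[t]$. For $x\subseteq[t]$, let the matching $U(x)$ consist of $\{o,o'\}$, the pairs $\{a_h,c_h\}$ with $h\in x$, and the pairs $\{a_h,b_h\}$ with $h\notin x$. For $y\subseteq[t]$, let $W(y)$ be the clique that avoids the $b_h$ with $h\in y$ and the $a_h$ with $h\notin y$. Then
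$$U(x)\cap W(y)=\{\{o,o'\}\}\cup\{\{a_h,c_h\}:h\in x\cap y\}.$$
Let $\pi$ be a uniform permutation of the ground set. Apply Step 3 to the distribution of $(\pi U(x),\pi W(y))$ with $(x,y)\sim\mathcal D_0$.

For arbitrary $x,y$, perform the following experiment. Draw $\pi$, $w_-$ and $w_+$ independently, and draw a node $s$ from (7) with input $(\pi U(x),\pi W(y))$. Accept if $\operatorname{ans}(Q,\pi W(y))=\pi\{o,o'\}$, where $Q$ is the form at $s$ on copy $j$. Let $\psi(x,y)$ be the acceptance probability.

By (6), $\mathbb E_{\mathcal D_0}\psi\ge1-3\varepsilon$. Jensen's inequality then gives $\mathbb E_{\mathcal D_0}\psi^d\ge1/2$.

If $x\cap y=\{h\}$, exchanging $o$ with $a_h$ and $o'$ with $c_h$ preserves both $U(x)$ and $W(y)$. So, given $(\pi U(x),\pi W(y))$, the pair $\pi\{o,o'\}$ is equally likely to be either common pair, independently of $s$. Thus $\psi(x,y)\le1/2$.

By (7), $\psi$ is an average of sums of $|\mathcal G|$ products $F(x)G(y)$ of nonnegative functions. Each product is at most $1$ for all $x,y$, so its factors can be scaled into $[0,1]$. Consequently, $\psi^d$ is an average of sums of $|\mathcal G|^d$ such products. Lemma IV.6 yields
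$$\frac\delta4\ \ge\ \mathbb E_{\mathcal D_1}\psi^d\ \ge\ \frac\delta2-|\mathcal G|^d\,2^{-\delta t}.$$
Hence $|\mathcal G|\ge2^{c_0t}$ for an absolute constant $c_0>0$.

*Step 5: two invertible matrices.* Lemma IV.1 gives a pair $\mathcal B$ of dimension $n=\Theta(t^{18})$ and a graph $\mathcal H'$ with $O(t^{11})$ nodes such that $\rho_{\mathcal H'}(\mathcal B)\le1$. Put $r_1:=r^{1/m}$, so that $\ln r_1=\Omega(t^{-20})$.

Suppose that $\mathcal B$ has an $r_1$-certificate on an unambiguous path-complete graph $\mathcal G$. On the same nodes, draw an edge labeled $i$ for each path labeled $\mathtt 1^i\mathtt 2$. This graph is again unambiguous and path-complete, and restriction to the first block gives an $r$-certificate for the system of Step 1. So $|\mathcal G|\ge2^{c_0t}$.

For large $t$, the pair $\mathcal A:=r_1^{-1/2}\mathcal B$ therefore satisfies $\rho_{\mathcal H'}(\mathcal A)<1-n^{-2}$, and $\rho_{\mathcal G}(\mathcal A)\ge\sqrt{r_1}>1$ for all $\mathcal G\in\mathrm{upc}(\Sigma)$ with fewer than $2^{c_0t}$ nodes. There are finitely many such graphs up to isomorphism. By Lemma IV.2, a nearby invertible rational pair satisfies the same strict inequalities. Finally, $2^{c_0t}\ge2^{n^{1/20}}$ for large $t$, and we let $\mathcal H$ be a minimal path-complete subgraph of $\mathcal H'$. ∎

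## V. Conclusion and future work

For quadratic Lyapunov functions, the full generality of path-completeness can save exponentially many functions (Theorems IV.4 and IV.8). A procedure that starts from a complete or co-complete graph and applies composition lifts, sum lifts or node splittings cannot realize these savings, however its steps are chosen. Iterated composition lifts do approach the performance of every graph uniformly in the dimension, at the rate found in Theorem IV.5.

Our constants are far from practical, and it would be useful to find small systems on which ambiguity already helps. Another problem is to design refinements that deliberately leave $\mathrm{upc}(\Sigma)$. Subgraphs of the transitive composition lift of [2], which Lemma III.2 does not cover, are natural candidates.

## References

[1] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, 2014.

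[2] W. Jongeneel and R. M. Jungers, "Ordering and refining path-complete Lyapunov functions through composition lifts," arXiv:2503.18189, 2025.

[3] M. Philippe, N. Athanasopoulos, D. Angeli and R. M. Jungers, "On path-complete Lyapunov functions: Geometry and comparison," *IEEE Trans. Autom. Control*, vol. 64, 2019. Numbering as in arXiv:1712.00381.

[4] V. Debauche, M. Della Rossa and R. M. Jungers, "Comparison of path-complete Lyapunov functions via template-dependent lifts," *Nonlinear Anal. Hybrid Syst.*, vol. 46, 2022.

[5] L. Ninite and R. M. Jungers, "Iterative graph lifting for automatic design of path-complete stability certificates," arXiv:2607.00637, 2026.

[6] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[7] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Anal. Hybrid Syst.*, vol. 21, 2016.

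[8] H. Leung, "Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata," *SIAM J. Comput.*, vol. 27, 1998.

[9] J. Berstel, D. Perrin and C. Reutenauer, *Codes and Automata*. Cambridge University Press, 2010.

[10] T. Y. Lam, *A First Course in Noncommutative Rings*, 2nd ed. Springer, 2001.

[11] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, vol. 10, 1990.

[12] R. Robere, T. Pitassi, B. Rossman and S. A. Cook, "Exponential lower bounds for monotone span programs," in *Proc. FOCS*, 2016.

[13] T. Pitassi and R. Robere, "Strongly exponential lower bounds for monotone computation," in *Proc. STOC*, 2017.

[14] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

[15] D. Grigoriev, "Tseitin's tautologies and lower bounds for Nullstellensatz proofs," in *Proc. FOCS*, 1998.

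[16] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[17] R. Raz and A. Wigderson, "Monotone circuits for matching require linear depth," *J. ACM*, vol. 39, 1992.

[18] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, 1992.
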